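\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}

\title{Composable Coresets for Constrained Determinant Maximization:\\ A Short Proof for All Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{composable coresets} for \emph{determinant maximization} in $\R^d$, where the selected points must form a basis of a rank-$k$ matroid. Let $\ell=\min\{k,d\}$. Mahabadi and Vuong obtained approximation factor $\ell^{2\ell}$ for partition and laminar matroids, and extended the result to strongly Rayleigh objectives.

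We give a short, self-contained proof of their theorem, including the extension. One partial fraction expansion replaces the exchange inequality on which their proof rests, its lifting to larger sets, and the perturbation to full support. One search tree replaces their inductions over the laminar family. The tree works for every matroid, and reduces the coreset size from $(k\ell)^k$ to $\ell+\ell^2+\dots+\ell^k$. A separate counting argument recovers and improves their bound for laminar families of small depth.
\end{abstract}

\section{Introduction}

Determinant maximization asks for a few vectors, out of a large collection, that point in directions as different as possible. It is a standard model of diversity in data summarization, and is known in statistics as $D$-optimal design. The following notation covers both few and many selected vectors.

\begin{definition}[$\det_\ell$]
For $M\in\R^{d\times d}$ and $\ell\le d$, write $\det_\ell(M)$ for the sum of the $\ell\times\ell$ principal minors of $M$.
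\end{definition}

The input consists of $v_1,\dots,v_n\in\R^d$ and an integer $k$. With $\ell=\min\{k,d\}$, one seeks a set $S$ of $k$ distinct indices maximizing
\[
\mu(S)=\det\nolimits_\ell\Big(\sum_{i\in S}v_iv_i^\top\Big).
\]

\textbf{Partition and matroid constraints.}
In the constrained problem, $S$ has to be a basis of a given matroid of rank $k$ \citep{NS16,MNST20}. A partition matroid sets a quota for each of $s$ disjoint groups. A laminar matroid also allows the groups to be nested.

\textbf{Composable coresets.}
Suppose the data is spread over several machines, and each machine keeps a small subset of its share. The subsets are composable coresets if their union always contains a nearly optimal solution for the whole data \citep{IMMM14}. Such summaries lead directly to distributed and streaming algorithms.

\textbf{Prior work.}
For $k\le d$ and no constraint, \citet{IMOR20} gave coresets with the nearly optimal factor $\tilde O(k)^k$. \citet{MIOR19} showed that a local optimum achieves $O(k)^{2k}$, and \citet{GMS23} showed that the greedy algorithm achieves $O(k)^{3k}$. \citet{AV22} extended the analysis of local optima to strongly Rayleigh distributions, using the exchange inequality of \citet[Lemma~26]{ALOVV21}.

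Partition and laminar constraints, for all $k$ and $d$, were treated by \citet{MV26}, and we know of no other proof of their theorem. They start from the same exchange inequality. To make it applicable they perturb the distribution to one of full support, using a theorem of \citet{Nuij68} and the stability of the multi-affine part of a stable polynomial. They then lift the inequality from $\ell$-sets to $k$-sets, and analyze a recursive construction by two inductions over the laminar family.

For linear objectives, small sets that admit single-element exchanges have been studied as kernels for matroid intersection \citep{HW23,HKKT26}. Our search tree comes from that line of work.

\subsection{Our Results}

We reprove the main theorem of \citet{MV26}, both for strongly Rayleigh objectives (Theorem~\ref{thm:rayleigh}) and for determinants (Theorem~\ref{thm:main}). Table~\ref{table:results} compares the sizes. Their lower bounds and their results on other design objectives are separate statements, which we do not revisit.

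\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
constraint & \citet{MV26} & this paper\\
\hline
partition with $s$ parts, $k\le d$ & $sk$ & $sk$\\
partition, $k\ge d$ & $kd$ & $kd$\\
laminar & $(k\ell)^k$ & $\ell+\dots+\ell^k$\\
laminar with cover number $r$ & $(k\ell)^r$ & $k(\ell+\dots+\ell^r)$\\
arbitrary matroid & --- & $\ell+\dots+\ell^k$\\
\hline
\end{tabular}
\caption{\small Sizes of $\ell^{2\ell}$-composable coresets, where $\ell=\min\{k,d\}$.}
\label{table:results}
\end{table}

\begin{itemize}
\item Section~\ref{sec:exchange} contains everything that concerns the objective. It uses real stability only through its definition, and handles $k=\ell$ and $k>\ell$ together.
\item Section~\ref{sec:matroids} contains everything that concerns the constraint. As in \citet{MV26}, the coresets are unions of local optima. With $\zeta$-approximate local optima our factor is $(\zeta\ell^2)^\ell$, and theirs is $(\zeta\ell)^{2\ell}$.
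\end{itemize}

\subsection{Overview of the Techniques}

\noindent\textbf{A gradient inequality.}
We write $\mu(S)=g(\one_S)$ for a multi-affine stable polynomial $g$ of degree $\ell$. The gain from adding an element $e$ to a weighted set $y$ is then $\partial_eg(y)$. For all nonnegative vectors $a$ and $y$ we show that
\[
g(a)\,\partial_eg(y)\le \partial_eg(a)\sum_u a_u\,\partial_ug(y).
\]
This is the polynomial form of the matrix inequality $vv^\top\preceq(v^\top A^{-1}v)A$. If $a$ is the indicator of a local optimum, then $\partial_eg(a)/g(a)\le\ell$. So some member of the local optimum, taken with weight $\ell^2$, is worth at least as much as $e$. By homogeneity, all these weights together cost only $\ell^{2\ell}$. The idea of placing such weights on the coreset is due to \citet{MV26}.

The inequality itself is not new in substance. It follows from the known concavity of $g/\partial_eg$; see \citet{BGLS01} and \citet[Theorem~3.1]{Bra14}. We prove it directly, by the classical partial fraction argument for interlacing polynomials.

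\medskip\noindent\textbf{Partition and laminar constraints.}
To replace $e$ in a basis $S$, we need a stored local optimum that was computed while $e$ was available, and that avoids the closure of $S-e$. For partition matroids we keep the construction of \citet{MV26}, which is based on peeling \citep{AHY08}. For any other matroid we branch. If the current local optimum meets the closure, we guess an offending element, discard the closure of the guesses so far, and try again. Each guess raises the rank, so there are fewer than $k$ guesses. This adapts the branching of \citet{HW23}, who store one heaviest element at each node and branch on the matroid that blocks it.

\section{Preliminaries}

We abbreviate $S\cup\{u\}$ and $S\setminus\{e\}$ to $S+u$ and $S-e$. The indicator vector of $S\subseteq[n]=\{1,\dots,n\}$ is $\one_S$, and $\one_e=\one_{\{e\}}$. We write $\partial_u$ for $\partial/\partial z_u$.

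\subsection{Matroids}

Throughout, $\M$ is a matroid of rank $k\ge1$ on $[n]$, with closure operator $\cl$. We use two standard facts. If $J$ is independent, then $u\notin\cl(J)$ exactly when $u\notin J$ and $J+u$ is independent. If $J\subseteq\cl(I)$, then $\cl(J)\subseteq\cl(I)$.

A family $\F$ of subsets of $[n]$ is \emph{laminar} if any two members are nested or disjoint. Together with positive integer capacities $k_F$, it defines a \emph{laminar matroid}, whose independent sets are those $I$ with $|I\cap F|\le k_F$ for all $F\in\F$. The \emph{cover number} $r$ is the largest number of members of $\F$ that share an element. A \emph{partition matroid} is the case where $\F$ is a partition $P_1,\dots,P_s$ of $[n]$, with capacities $k_1,\dots,k_s$ summing to $k$.

\subsection{Composable Coresets}

Let $\mathrm{OPT}(V)$ be the largest value of $\mu(S)$ over bases $S$ of $\M$ contained in $V$, or $0$ if there is none. A map $c$ with $c(V)\subseteq V$ is an \emph{$\alpha$-composable coreset} if
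\[
\mathrm{OPT}\Big(\bigcup_i V^{(i)}\Big)\le\alpha\cdot\mathrm{OPT}\Big(\bigcup_i c(V^{(i)})\Big)
\qquad\text{for all }V^{(1)},\dots,V^{(m)}\subseteq[n].
\]
Its \emph{size} is $\max_V|c(V)|$.

\subsection{Strongly Rayleigh Distributions and Local Optima}

Let $1\le\ell\le k$. A function $\nu:\binom{[n]}{\ell}\to\R_{\ge0}$ is \emph{strongly Rayleigh} if the polynomial
\[
g(z)=\sum_{|W|=\ell}\nu(W)\prod_{i\in W}z_i
\]
is \emph{stable}, meaning that $g(z)\ne0$ when all $z_i$ have positive imaginary part. We fix such a $\nu$ and consider the objective
\[
\mu(S)=\sum_{W\in\binom{S}{\ell}}\nu(W)=g(\one_S).
\]
The following standard fact is needed only to see that determinants are a special case.

\begin{fact}[\citealp{BBL09,AOR16}]\label{fact:dpp}
For $v_1,\dots,v_n\in\R^d$, the function $\nu(W)=\det\big(\langle v_i,v_j\rangle\big)_{i,j\in W}$ on $\binom{[n]}{\ell}$ is strongly Rayleigh or identically zero.
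\end{fact}

A set $X$ may have no $\ell$-subset of positive value. We deal with this by letting a local optimum reach outside $X$.

\begin{definition}[Local optima and blocks]\label{def:block}
Fix $\zeta\ge1$. A set $W\in\binom{[n]}{\ell}$ with $\nu(W)>0$ is a \emph{$\zeta$-local optimum for $X\subseteq[n]$} if every $e\in X\setminus W$ satisfies
\[
\nu(W-u+e)\le\zeta\,\nu(W)\quad\text{for }u\in W\cap X,
\qquad
\nu(W-u+e)=0\quad\text{for }u\in W\setminus X.
\]
For each $X$ fix any such $W$. The \emph{block} $B(X)$ is $W\cap X$, padded with arbitrary elements of $X$ to size $\min\{\ell,|X|\}$.
\end{definition}

Such a $W$ always exists: among the sets of positive value, maximize first $|W\cap X|$ and then $\nu(W)$. When $W\subseteq X$, the definition is the usual one and $B(X)=W$.

\section{Unconstrained Exchanges: the Gradient Inequality}\label{sec:exchange}

\begin{lemma}\label{lem:gradient}
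For all $a,y\in\R^n_{\ge0}$ and $e\in[n]$,
\[
g(a)\,\partial_eg(y)\le\partial_eg(a)\sum_{u}a_u\,\partial_ug(y).
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $a$ and $y$ have positive entries. Let $p(t)=g(y+ta)$ and $q(t)=(\partial_eg)(y+ta)$, so that $\deg q<\deg p=\ell$. Since $g$ is stable and affine in each variable,
\[
p(t)+w\,q(t)=g(y+ta+w\one_e)\ne0\qquad\text{whenever }\im t>0,\ \im w\ge0.
\]
Taking $w=0$ shows that the roots $-\lambda_1,\dots,-\lambda_\ell$ of the real polynomial $p$ are real. Each $\lambda_i$ is positive, because $p>0$ on $[0,\infty)$. Moreover $\im(q/p)\le0$ on the upper half-plane, since otherwise $w=-p/q$ would contradict the display.

Near a pole $-\lambda$ of order $j$ we have $q/p\sim c\,(t+\lambda)^{-j}$, with $c$ real and nonzero. Approaching the pole at angle $\theta$ gives $c\sin(j\theta)\ge0$ for all $\theta\in(0,\pi)$. This forces $j=1$ and $c>0$. Hence
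\[
\frac{q(t)}{p(t)}=\sum_{i=1}^{\ell}\frac{c_i}{t+\lambda_i}\qquad\text{with all }c_i\ge0.
\]
Multiplying by $t$ and letting $t\to\infty$ gives $\sum_ic_i=\partial_eg(a)/g(a)$. Therefore
\[
\frac{q(0)}{p(0)}=\sum_i\frac{c_i}{\lambda_i}\le\Big(\sum_ic_i\Big)\Big(\sum_i\frac1{\lambda_i}\Big)=\frac{\partial_eg(a)}{g(a)}\cdot\frac{p'(0)}{p(0)}.
\]
This is the claim, as $q(0)=\partial_eg(y)$ and $p'(0)=\sum_ua_u\partial_ug(y)$.
\end{proof}

From now on let $\beta=\zeta\ell^2$.

\begin{lemma}\label{lem:swap}
For every $e\in X\subseteq[n]$ and $y\in\R^n_{\ge0}$, some $u\in B(X)$ satisfies $g(y+\one_e)\le g(y+\beta\one_u)$.
\end{lemma}

\begin{proof}
Let $W$ be the local optimum for $X$. If $e\in W$, take $u=e$. Otherwise let $a=\one_{W\cap X}+\varepsilon\one_{W\setminus X}$ with $\varepsilon>0$. By Definition~\ref{def:block},
\[
\frac{\partial_eg(a)}{g(a)}=\sum_{u\in W}\frac{\nu(W-u+e)}{a_u\,\nu(W)}\le\zeta\ell.
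\]
Apply Lemma~\ref{lem:gradient} and let $\varepsilon\to0$ to get
\[
\partial_eg(y)\le\zeta\ell\sum_{u\in W\cap X}\partial_ug(y)\le\beta\max_{u\in B(X)}\partial_ug(y).
\]
Now add $g(y)$ to both sides and use that $g$ is affine in each variable.
\end{proof}

It remains to keep these exchanges feasible. The condition we need is purely combinatorial.

\begin{definition}\label{def:represent}
Given a basis $S$ and $e\in S$, an element $u$ is \emph{safe} if the set $S-e+u$ is a basis or has fewer than $\ell$ elements. (The second case can occur only when $k=\ell$.) A set $U\subseteq V$ \emph{represents} $V$ if, for every basis $S$ and every $e\in(S\cap V)\setminus U$, there is a set $X\ni e$ whose block $B(X)$ lies in $U$ and consists of safe elements.
\end{definition}

\begin{lemma}\label{lem:compose}
If $c(V)$ represents $V$ for every $V$, then $c$ is a $\beta^\ell$-composable coreset.
\end{lemma}

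\begin{proof}
Let $U=\bigcup_ic(V^{(i)})$, and for any set $S$ put $x_S=\one_{S\setminus U}+\beta\one_{S\cap U}$. Let $S\subseteq\bigcup_iV^{(i)}$ be a basis with $g(x_S)>0$, and let $e\in S\setminus U$. Since $e$ lies in some $V^{(i)}$, Definition~\ref{def:represent} and Lemma~\ref{lem:swap} provide a safe $u\in U$ with
\[
0<g(x_S)=g(x_{S-e}+\one_e)\le g(x_{S-e}+\beta\one_u).
\]
As $g$ vanishes on vectors with fewer than $\ell$ nonzero entries, $S-e+u$ must be a basis. In particular $u\notin S-e$, so the right-hand side is $g(x_{S-e+u})$.

Start from any basis $S\subseteq\bigcup_iV^{(i)}$ with $\mu(S)>0$. After at most $k$ such exchanges we reach a basis $S'\subseteq U$, and
\[
\mu(S)\le g(x_S)\le g(x_{S'})=g(\beta\one_{S'})=\beta^\ell\mu(S').\qedhere
\]
\end{proof}

\section{Composable Coresets for Partition, Laminar and General Matroids}\label{sec:matroids}

We now construct small representing sets. The only property of blocks that we use is that $B(X)$ is a subset of $X$ with at most $\ell$ elements. We begin with partition matroids, where the construction is that of \citet{MV26}.

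\begin{lemma}\label{lem:partition}
In a partition matroid with $s$ parts, every $V$ is represented by a set of size at most $k\ell$. If $k=\ell$, it is also represented by a set of size at most $sk$.
\end{lemma}

\begin{proof}
For each $i$, start with $X=V\cap P_i$ and repeat $k_i$ times: move $B(X)$ from $X$ into $U$. Then $|U|\le k\ell$. Let $S$ be a basis and $e\in(S\cap V\cap P_i)\setminus U$. The element $e$ stays in $X$ through all $k_i$ rounds. The set $S-e$ has fewer than $k_i$ elements in $P_i$, so it misses one of the $k_i$ disjoint blocks, and all elements of that block are safe.

If $k=\ell$, every element in the part of $e$ is safe, so $U=\bigcup_iB(V\cap P_i)$ suffices.
\end{proof}

The next lemma covers laminar matroids without using their structure.

\begin{lemma}\label{lem:tree}
In any matroid of rank $k$, every $V$ is represented by a set of size at most $\ell+\ell^2+\dots+\ell^k$.
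\end{lemma}

\begin{proof}
Grow a tree of independent sets from the root $\emptyset$. A node $J$ stores the block $B(V\setminus\cl(J))$, and has a child $J+u$ for each $u$ in that block. Let $U$ be the union of the stored blocks. There are at most $\ell^j$ nodes at depth $j$. Those at depth $k$ are bases and store nothing. This gives the size bound.

Given a basis $S$ and $e\in S\cap V$, take a deepest node $J$ with $J\subseteq\cl(S-e)$. Since $e\notin\cl(S-e)$, we have $e\in V\setminus\cl(J)$. No element $u$ stored at $J$ lies in $\cl(S-e)$, or else $J+u$ would be a deeper choice. So $S-e+u$ is a basis for every such $u$.
\end{proof}

These two lemmas suffice for Theorem~\ref{thm:main}. The third is needed only for the finer bound in terms of the cover number. It modifies the recursive peeling of \citet{MV26}. They discard a subgroup as soon as a block touches it, whereas we wait until the subgroup is full.

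\begin{lemma}\label{lem:laminar}
In a laminar matroid with cover number $r\ge1$, every $V$ is represented by a set of size at most $k(\ell+\ell^2+\dots+\ell^r)$.
\end{lemma}

\begin{proof}
Add each uncovered element to $\F$ as a singleton of capacity $1$, and lower the capacity of each maximal set to its rank. This changes neither $\M$ nor $r$. The maximal sets now partition $[n]$, and their capacities sum to $k$.

To \emph{process} $F\in\F$, start with $A=\emptyset$. Call $G\in\F$ \emph{full} if $G\subsetneq F$ and $|A\cap G|\ge k_G$. Repeat $k_F$ times: let $X$ consist of the elements of $V\cap F$ lying neither in $A$ nor in a full set, and add $B(X)$ to $A$. Then add $A$ to $U$ and process each maximal full set. We build $U$ by processing every maximal member of $\F$.

The maximal full sets are disjoint, so their capacities sum to at most $|A|\le\ell k_F$. Hence the sets processed at level $j$ of the recursion have total capacity at most $k\ell^{j-1}$, and they contribute at most $k\ell^j$ elements. There are at most $r$ levels, which gives the size bound.

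Let $S$ be a basis, $e\in(S\cap V)\setminus U$ and $I=S-e$. Take the smallest processed set $F$ containing $e$. Then $e$ is neither in $A$ nor in a full set, so $e\in X$ in all $k_F$ rounds. Call $G\in\F$ \emph{tight} if $|I\cap G|=k_G$. An unsafe element lies in $I$ or in a tight set. A tight set cannot contain $e$, so if it meets $F$ it is a proper subset of $F$.

The $k_F$ blocks are disjoint. Each maximal tight $G\subsetneq F$ therefore meets at most $k_G=|I\cap G|$ of them, after which it is full. Each element of $I\cap F$ outside these disjoint sets lies in at most one block. So at most $|I\cap F|<k_F$ blocks contain an unsafe element, and some block consists of safe elements.
\end{proof}

\begin{theorem}\label{thm:rayleigh}
Let $\nu:\binom{[n]}{\ell}\to\R_{\ge0}$ be strongly Rayleigh, let $\mu(S)=\sum_{W\in\binom S\ell}\nu(W)$, and let $\M$ be a matroid of rank $k\ge\ell$. For any $\zeta\ge1$ and any choice of $\zeta$-local optima, the constructions above give a composable coreset for $\mu$ under $\M$ with factor $(\zeta\ell^2)^\ell\le(\zeta\ell)^{2\ell}$ and size at most
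\begin{enumerate}
\item $k\ell$ if $\M$ is a partition matroid, and $sk$ if moreover $k=\ell$ and there are $s$ parts;
\item $\ell+\dots+\ell^k\le(k\ell)^k$ for every $\M$;
\item $\min\{k(\ell+\dots+\ell^r),\,(k\ell)^r\}$ if $\M$ is laminar with cover number $r\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:compose} with Lemmas~\ref{lem:partition}, \ref{lem:tree} and~\ref{lem:laminar}. In the third case, if $k\ge2$ then $r\le k^{r-1}$, so $k(\ell+\dots+\ell^r)\le kr\ell^r\le(k\ell)^r$. If $k=1$, the second case already gives size $1$.
\end{proof}

\begin{theorem}\label{thm:main}
Determinant maximization for $v_1,\dots,v_n\in\R^d$ under a matroid of rank $k$ admits the following coresets.
\begin{enumerate}
\item For a partition matroid with $s$ parts:
\begin{itemize}
\item if $k\le d$, factor $k^{2k}$ and size at most $sk$;
\item if $k\ge d$, factor $d^{2d}$ and size at most $kd$.
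\end{itemize}
\item For any matroid, and in particular any laminar matroid:
\begin{itemize}
\item if $k\le d$, factor $k^{2k}$ and size at most $k+\dots+k^k\le k^{2k}$;
\item if $k\ge d$, factor $d^{2d}$ and size at most $d+\dots+d^k\le(kd)^k$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\min\{k,d\}$ and take $\nu$ from Fact~\ref{fact:dpp}. By the Cauchy--Binet formula, $g(z)=\det_\ell(\sum_iz_iv_iv_i^\top)$, so $g(\one_S)$ is the determinant objective. If $\nu$ is identically zero, there is nothing to prove. Otherwise apply the first two cases of Theorem~\ref{thm:rayleigh} with $\zeta=1$.
\end{proof}

\begin{remark}[Computing the coresets]
In each construction, the number of nonempty blocks computed is at most the stated size bound. The remaining work consists of deletions and independence tests.

For determinants, a block can be computed from the vectors of $X$ alone. If they span at least $\ell$ dimensions, it is an ordinary local optimum. If they span $t<\ell$ dimensions, take a linearly independent $t$-set $T\subseteq X$ whose squared $t$-volume is $\zeta$-locally optimal in $X$. Every $e\in X$ then has $v_e=\sum_{u\in T}\gamma_uv_u$ with $\gamma_u^2\le\zeta$. For any linearly independent $\ell$-set $W\supseteq T$ and any $e\in X\setminus W$, the ratio $\nu(W-u+e)/\nu(W)$ equals $\gamma_u^2$ for $u\in T$ and $0$ for $u\in W\setminus T$. So $W$ satisfies Definition~\ref{def:block} with $W\cap X=T$, and it never has to be found.

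In both cases, for constant $\zeta>1$, greedy initialization followed by local search takes $O(|X|\poly(d))$ arithmetic operations \citep{MIOR19}.
\end{remark}

\end{document}
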